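# On the Optimal Depth of Graph Transformers That Match the SEG-WL Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) bounded the expressivity of graph Transformers by the **SEG-WL test**, and showed that a Transformer with attention biases approximates this test in an integral norm. Later work obtained exact simulation over the real numbers. We determine the cost of exact simulation in finite precision, using standard softmax attention, one virtual node, and one set of weights for all graphs of order $n$. For every structural encoding that determines adjacency and has boundedly many relative values, the least depth that simulates $t\ge 2$ iterations, up to convergence, at width $m$ and precision $p=\Theta(\log n)$ is
$$\Theta\big(t+n/(mp)\big).$$
The cost of narrow embeddings is thus paid once for the whole test, and not once per iteration. For the shortest path encodings *SPD* and *SPIS*, our bounds match within a factor $O(\log^2 n)$. For these encodings we also show that one head, constant width and $O(\log^2 n)$ bits suffice to simulate the entire test in $O(n)$ layers, which is the optimal depth at any width and precision. Finally, we strengthen the original approximation guarantee to the uniform norm.

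## 1 Introduction

The Weisfeiler-Lehman (WL) test measures the expressive power of message-passing graph neural networks (GNNs) [12, 16]. Graph Transformers attend to all nodes and see the graph through structural encodings. For these models, Zhu et al. [21] introduced the SEG-WL test and proved that it is an upper bound on expressivity. Their converse [21, Theorem 2] states that, under compactness and continuity assumptions, a Transformer with additive attention biases (bias-GT) approximates the test in an integral norm.

This converse has two limitations. An integral norm ignores sets of measure zero, so it gives no guarantee on unlabeled or categorically labeled graphs. Also, the construction enumerates a grid on the input space, following [19], so the network is very deep. Stoll et al. [14] addressed the first limitation by proving exact simulation with standard attention and a virtual node. Their argument is qualitative, since it rests on the Lindemann-Weierstrass theorem. Two questions remain: *Can a small, finite-precision graph Transformer match the SEG-WL test on every graph? What depth is needed at a given width?*

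Our answers rest on amortization. Two iterations of the test already force each node to hold $\Omega(n)$ bits in total across the layers. We show that, for bounded encodings, $O(n)$ bits pay for *all* iterations together, apart from a constant number of layers per iteration. The network queries only label classes that have recently halved in size. It spends on each class a number of bits logarithmic in the size of the class, and it uses attention to give the new classes short names.

**Contributions.**

- We simulate the SEG-WL test exactly with one head, constant width and $O(n)$ layers, for every structural encoding (Section 4, Theorem 1).
- We show how width reduces depth, and that the resulting depth is optimal up to a constant factor for bounded encodings (Sections 4-5, Theorems 2, 4 and 5). Theorem 5 is our main result.
- We replace the integral norm in [21, Theorem 2] by the uniform norm, at the necessary price of one virtual node (Section 4, Theorem 3).
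- We derive upper and lower bounds for *SPD* and *SPIS* (Section 6).

## 2 Related Work

### 2.1 WL Test and GNNs

**The Cost of Simulating WL.** Aamand et al. [1] simulate WL with $O(\log n)$-bit messages and random weights, succeeding with high probability on each input. Rosenbluth and Grohe [13] give deterministic recurrent GNNs that use polynomial time and space. Loukas [8] bounds the distinguishing power of GNNs by their communication capacity.

The closest quantitative work is that of Cui et al. [6], who bound depth against message size for *one* deterministic WL step. Their nearly matching construction uses a root, edge ports and unrestricted node memory. Our constructions use global attention in place of these, bound the whole node state, and cover any number of iterations. Our lower bounds use standard counting and cut-and-paste arguments, as in [6, 8].

**Partition Refinement.** Processing only the smaller parts of a split class is Hopcroft's idea [7]. It underlies the fast sequential algorithms for WL [3, 5], and Lemmas 1-2 adapt it. Lemma 3 uses a standard property of Cauchy matrices from coding theory [11].

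### 2.2 Graph Transformer

**Expressivity.** Graphormer [18] uses shortest path distances as attention biases, together with a virtual node. Zhang et al. [20] and Black et al. [4] match tests of the SEG-WL type with an attention mechanism that has an additional multiplicative term. Stoll et al. [14] remove this term. Luo et al. [10] observed that additive biases have no effect when all tokens are equal. Yehudai et al. [17] study depth-width trade-offs for other graph tasks. We know of no earlier tight trade-off for the SEG-WL test.

**Constructions.** Programming Transformer layers, and counting against a special token, are established techniques [2, 15]. The proof of Theorem 3 uses quantization as in [19], and shifted grids in the spirit of [9].

## 3 Preliminaries

**Basic Notations.** We write $[k]=\{1,\dots,k\}$, use $\{\!\{\cdot\}\!\}$ for multisets and $\mathbf 1[\cdot]$ for indicators, and take $\log$ in base 2. An *input* is a simple graph $G=(V,E)$ of fixed order $n\ge2$ with node features $X_v$. The features come from a finite set, except in Theorem 3.

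**Structural Encodings.** A scheme $S=(f_A,f_R)$ assigns isomorphism-invariant values $f_A(v,G)$ to nodes and $f_R(v,u,G)$ to ordered pairs. These values depend only on the graph structure. We code the initial label $g_0(v)=(X_v,f_A(v,G))$ by an element of $[K_0]$. We code $f_R(v,u,G)$ by $r(v,u)\in[K]$, where $K\ge2$. Put
$$N=\max(n,K,K_0),\qquad \kappa=\log\min(n,K).$$

We use three schemes from [21], all with constant $f_A$.

- *Neighbor* records whether two nodes are equal, adjacent or neither.
- *SPD* records their distance.
- *SPIS* also records the numbers of nodes and edges in the subgraph induced by their shortest paths.

Thus $K=3$ for *Neighbor*, $K=O(1)$ for *SPD* clipped at a constant distance, and $K=n^{O(1)}$ for *SPD* and *SPIS*. We write $S\succeq\textit{Neighbor}$ if $r$ determines the *Neighbor* encoding.

**SEG-WL Test.** The labels are updated by
$$g_{s+1}(v)=\big(g_s(v),\ \{\!\{(g_s(u),r(v,u)):u\in V\}\!\}\big).$$
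The definition in [21] omits the first component. Ours is at least as fine, and the two are equivalent when diagonal and off-diagonal pairs have different codes, as in the examples above. An *$s$-class* is a maximal set of nodes with the same label $g_s$. Let $\tau_S(n)\le n-1$ be the largest number of iterations that strictly refine the partition of some input.

**bias-GT Model.** The tokens are the nodes and a virtual node $\star$. Every pair involving $\star$ has code $0$. A node's initial embedding is read from a table indexed by $g_0(v)$, and $\star$ starts at zero. A layer computes
$$\tilde x_v=x_v+\sum_{\text{heads}}W_O\sum_{u\in V\cup\{\star\}}\operatorname{softmax}_u\big(\langle W_Qx_v,W_Kx_u\rangle+\operatorname{bias}(r(v,u))\big)W_Vx_u,$$
$$x'_v=\tilde x_v+W_2\operatorname{ReLU}(W_1\tilde x_v+b_1).$$
Each head has its own matrices and bias table. We omit layer normalization, as in the proofs of [19, 21].

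The *width* is the dimension of $x_v$, and the *hidden size* is the number of ReLU units in a layer. *Precision $p$* means that all parameters and embedding coordinates are $p$-bit fixed-point numbers, with outputs rounded to this format. Our constructions do not exploit rounding. They tolerate any sufficiently small error $2^{-\Theta(p)}$ in the attention outputs, and they also work in real arithmetic.

The virtual node cannot be dropped. Without it, equal initial embeddings give outputs that are independent of the graph [10].

## 4 SEG-WL Test and Finite-Precision Graph Transformers

This section defines exact simulation and states our upper bounds. Their proofs are in Appendix A.

### 4.1 From Approximation to Simulation

The SEG-WL test separates two graphs when their label multisets differ at some iteration. We read a network in the same way.

**Definition 4.1 (Simulation).** Two inputs *agree* under a network if their multisets of node embeddings are equal at every layer $0,\dots,L$. The network *simulates $t$ iterations* if, for all agreeing inputs $G,G'$ and all nodes $v$ of $G$ and $v'$ of $G'$,
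$$x^L_v=x^L_{v'}\iff g_t(v)=g_t(v').$$

Taking $G=G'$ shows that the network computes the exact SEG-WL partition of every input. Moreover, agreeing inputs have equal multisets of $g_t$ labels. Hence the network separates every pair that the test separates within $t$ iterations.

The choice $t=n$ captures the entire test. If two inputs have the same multiset of $g_n$ labels, they use the same labels at every earlier iteration. The number of labels fails to grow at one of these iterations, and the joint partition is stable from then on.

### 4.2 Narrow Graph Transformers

**Theorem 1.** *For every scheme $S$ and all integers $1\le t\le n$ and $1\le\ell\le N$, there is a bias-GT that simulates $t$ iterations with one head per layer, width and hidden size $O(1)$, precision $O(\ell\log N)$, and depth*
$$O(n+n\kappa/\ell).$$
*The implied constants are absolute.*

With $\ell=\lceil\kappa\rceil$, the depth is $O(n)$ for every scheme. The network uses no randomness and no node identifiers, and its weights do not depend on the input.

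### 4.3 Trading Depth for Width

The network of Theorem 1 splits one class at a time. A wider network can split many at once.

**Theorem 2.** *For every scheme $S$ and all integers $1\le t\le n$ and $m\ge1$, there is a bias-GT that simulates $t$ iterations with width $O(m)$, precision $O(\log N)$, and depth*
$$O\Big(t+\frac{n\,\kappa\log K}{m\log N}\Big).$$
*Each layer has $N^{O(1)}$ heads and hidden units. The implied constants are absolute.*

The second term does not grow with $t$. Each node needs a budget of only $O(n\kappa\log K)$ bits for the whole run, and the network spends $\Theta(m\log N)$ of them at a time.

### 4.4 Uniform Approximation

Exact simulation also strengthens the approximation theorem for real features. Here the initial embedding is an affine function of $X_v$ and of an integer code of $f_A(v,G)$, and arithmetic is real.

**Theorem 3.** *Let $f(G,X)_v\in\mathbb R^d$ be defined for graphs of order $n$ with features in $[0,1]^d$. Suppose that $f$ is continuous in $X$ and that, for some $t$, the value $f(G,X)_v$ depends only on $g_t(v)$. For every $\epsilon>0$, there is a one-head bias-GT of width and hidden size $O(d)$ whose output is within $\epsilon$ of $f(G,X)_v$ in every coordinate, for all $G$, $X$ and $v$.*

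The target in [21, Theorem 2] is obtained by iterating continuous label maps, so it is such a function. Theorem 3 has no exceptional set of inputs and does not require a regular scheme.

## 5 General Limits on Depth and Width

Our lower bounds apply to every model in which $x_v^0$ is a function of $g_0(v)$ and $x_v^{l+1}$ is an arbitrary function of
$$\big(x_v^l,\ \{\!\{(x_u^l,r(v,u)):u\in V\cup\{\star\}\}\!\}\big).$$
In particular, they allow any number of heads and any hidden size.

**Theorem 4.** *Suppose that such a model has depth $L$ and simulates $t$ iterations.*

1. *We have $L\ge\min(t,\tau_S(n))$.*
2. *If $S\succeq\textit{Neighbor}$, $t\ge2$, and every embedding has $B$ bits, then $(L+1)B\ge n/16-O(\log n)$.*

*Proof.* (1) Within one input, $g_l(v)=g_l(v')$ implies $x_v^l=x_{v'}^l$ by induction on $l$, as in [21, Theorem 1]. If $L<\min(t,\tau_S(n))$, some input has two nodes with equal $g_L$ and different $g_{L+1}$. These nodes have equal outputs and different $g_t$, a contradiction.

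(2) Let $k=\lfloor n/4\rfloor$. For $A\in\{0,1\}^{k\times k}$, define a graph $G_A$ with constant features. It has nodes $u_1,\dots,u_k$, nodes $y_1,\dots,y_k$, and $n-2k\ge2k$ padding nodes. Join $u_i$ to $y_j$ when $A_{ij}=1$. Also join $u_i$ to the first $k+i-\sum_jA_{ij}$ padding nodes.

Node $u_i$ has degree $k+i$, and all other nodes have degree at most $k$. So $g_1$ identifies each $u_i$, and $g_2(v)$ determines the set $\{i:v\text{ is adjacent to }u_i\}$. Given the multiset of $g_2$ labels, there are therefore at most $n$ choices for each column of $A$.

It follows that at most $n^k$ of the graphs agree with any given one. There are at most $2^{(L+1)nB}$ sequences of embedding multisets. Hence $(L+1)nB\ge k^2-k\log n$. ∎

Combining the two directions gives our main result.

**Theorem 5.** *Let $S\succeq\textit{Neighbor}$, $K=O(1)$ and $K_0=n^{O(1)}$. For every sufficiently large constant $c$, every width $m\ge c$, precision $p=\lceil c\log n\rceil$, and every $2\le t\le\tau_S(n)$, the least depth of a bias-GT that simulates $t$ iterations is*
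$$\Theta\Big(t+\frac n{mp}\Big).$$

*Proof.* For the upper bound, apply Theorem 2 with a constant fraction of $m$, noting that $\kappa\log K=O(1)$ and $\log N=\Theta(\log n)$. For the lower bound, apply Theorem 4 with $B=mp$. ∎

## 6 Shortest-Path-Based Relative Structural Encodings

We now specialize to the schemes of [21]. Although shortest path encodings have a global receptive field, they can need linearly many iterations.

**Proposition 1.** *For Neighbor, SPD and SPIS, we have $\tau_S(n)\ge\lfloor n/4\rfloor$ when $n\ge5$.*

*Proof.* Take a path on $n-1$ nodes, add an apex adjacent to all of them, and use constant features. In each scheme, the code of path nodes $i,j$ depends only on $\min(|i-j|,3)$. All path nodes have the same code with the apex.

We claim that all path nodes at least $2s$ steps along the path from both ends share their label $g_s$. This is clear for $s=0$. Suppose that it holds for $s$, with common label $\gamma$. A node at least $2s+2$ steps from both ends sees five copies of $\gamma$ within two steps, with fixed codes. It sees all remaining path labels under one code. This proves the claim for $s+1$.

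The stable partition identifies the apex and the pair of ends by degree. By induction, it separates path nodes at different distances from the nearest end. For $s=\lfloor n/4\rfloor-1$, distances $2s$ and $2s+1$ both occur, so the partition at iteration $s$ is not stable. ∎

For these schemes, the memory bound does not depend on comparing different graphs.

**Proposition 2.** *For Neighbor, SPD and SPIS, suppose that a model as in Section 5 has $B$-bit embeddings and computes the $g_t$ partition of each single input, where $t\ge2$. Then $(L+1)(n+1)B\ge\lfloor n/8\rfloor^2$.*

*Proof.* Use the graphs $G_A$ of order $\lfloor n/2\rfloor$. If $n$ is odd, add an isolated node to each disjoint union below. If the inequality fails, there are $A\ne A'$ such that $G_A\sqcup G_A$ and $G_{A'}\sqcup G_{A'}$ give every token the same embedding at every layer.

All disconnected pairs in these unions have one fixed code. So each token of $G_A\sqcup G_{A'}$ has the same row of codes as in one of the two symmetric inputs. By induction on layers, it also has the same embeddings. By symmetry, the two copies of each $y_j$ receive equal outputs. But their $g_2$ labels differ whenever $A$ and $A'$ differ in column $j$. ∎

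The table summarizes the consequences for $K_0=n^{O(1)}$.

| | *Neighbor* | *SPD*, *SPIS* |
|---|---|---|
| Least depth for the entire test, at any width and precision | $\Theta(n)$ | $\Theta(n)$ |
| Precision at which one head and constant width attain it | $O(\log n)$ | $O(\log^2n)$ |
| Least depth for $2\le t\le n/4$ iterations, at width $m$ and precision $\Theta(\log n)$ | $\Theta\big(t+\frac n{m\log n}\big)$ | $\Omega\big(t+\frac n{m\log n}\big)$, $O\big(t+\frac{n\log n}m\big)$ |

## 7 Conclusion

Standard biased attention with one virtual node attains the SEG-WL upper bound exactly, on all graphs of a given order and in finite precision. For bounded encodings, the optimal depth is $\Theta(t+n/(mp))$. One head and constant width already attain the optimal depth for the entire test under *Neighbor*, *SPD* and *SPIS*. Appendix B gives two variants, and Appendix C states the limitations.

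## A Proofs

### A.1 Active Classes and Sketches

Every $0$-class is called *active*. For $s\ge1$, an $s$-class is *active* if it has at most half the size of the $(s-1)$-class containing it. For a label $\gamma$ of iteration $s$, define the *profile*
$$P(v,\gamma)=\{\!\{r(v,u):g_s(u)=\gamma\}\!\},$$
where $u$ ranges over the graph containing $v$. Put $\mu(c)=\min(2c,K)$.

**Lemma 1.** *Let $G,G'$ have the same multiset of $g_s$ labels. For nodes $v,v'$ of either graph, $g_{s+1}(v)=g_{s+1}(v')$ if and only if $g_s(v)=g_s(v')$ and $P(v,\gamma)=P(v',\gamma)$ for every label $\gamma$ of an active $s$-class.*

*Proof.* Since $g_s$ determines $g_{s-1}$, the same labels are active in both graphs. The label $g_{s+1}(v)$ consists of $g_s(v)$ and all profiles of $v$. This proves necessity, and also the case $s=0$.

For $s\ge1$, the label $g_s(v)$ determines the profile of $v$ on every $(s-1)$-class. Such a class contains at most one inactive $s$-class. The profile on that class is obtained by subtracting the profiles on the active ones. ∎

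**Lemma 2.** *Over all iterations, an input has at most $2n$ active classes $C$. They satisfy*
$$\sum_C\mu(|C|)\le2n(\kappa+2),\qquad \sum_C\mu(|C|)\log(K|C|)=O(n\kappa\log K).$$

*Proof.* If active classes of different iterations intersect, the later one has at most half the size of the earlier one. So the active classes with size in $[2^i,2^{i+1})$ are pairwise disjoint. There are at most $n/2^i$ of them, which gives the first claim. Their values $\mu(|C|)$ sum to at most $\min(2n,Kn/2^i)$.

Only indices with $2^i\le n$ occur. At most $\kappa+1$ of them satisfy $2^i\le K$. Each contributes at most $2n$ to the first sum and at most $2n(2\log K+1)$ to the second.

Each remaining index satisfies $K2^j<2^i\le K2^{j+1}$ for its own $j\ge0$. It contributes at most $n2^{-j}$ to the first sum and at most $n2^{-j}(2\log K+j+2)$ to the second. Summing over $j$ completes the proof. ∎

For a prime $q$ and $1\le i<q-K$, let $w^q_i(\rho)\in[q-1]$ be the inverse of $i+\rho$ modulo $q$, where $\rho\in[K]$.

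**Lemma 3.** *Let $q>c$. For any fixed set of $\mu(c)$ indices $i$, the integer sums $\sum_{\rho\in P}w_i^q(\rho)$ determine a multiset $P$ of $c$ elements of $[K]$.*

*Proof.* Suppose that two different multisets have the same sums. The difference of their multiplicity vectors has at most $\mu(c)$ nonzero entries. These remain nonzero modulo $q$, since $q>c$. So some square submatrix of $(1/(i+\rho))_{i,\rho}$ is singular over $\mathbb F_q$. But its Cauchy determinant
$$\frac{\prod_{i<i'}(i'-i)\prod_{\rho<\rho'}(\rho'-\rho)}{\prod_{i,\rho}(i+\rho)}$$
is nonzero. ∎

### A.2 Programming a bias-GT

We keep a coordinate $\iota$ equal to $1$ on all nodes. The whole embedding of $\star$ is zero between layers. Heads write only to scratch coordinates that have been cleared.

**Lemma 4.** *Let $\sigma(v,u)$ be a bilinear form in $x_v,x_u$ that is integer-valued on nodes. Let $z_u$ be a coordinate with $|z_u|\le R$, where $R\ge1$, and let $0<\eta<1$. One head can compute either of the following within $\eta$ at every node $v$:*

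- *(Sum) the value $\sum_{u\in V:\,\sigma(v,u)=0}w(r(v,u))z_u$, provided $\sigma\le0$ and $w:[K]\to[0,R]$;*
- *(Mean) the mean of $z_u$ over the nodes maximizing $\sigma(v,\cdot)$, provided the maximum is nonnegative.*

*Its parameters need $O(\log(nR/\eta))$ bits beyond those of the coefficients of $\sigma$.*

*Proof.* Use the scores $\lambda\sigma$ for a positive integer $\lambda$, and put $\theta=e^{-\lambda}$. The virtual node has key and value zero.

For (Sum), set $\operatorname{bias}(\rho)=\ln(w(\rho)+\theta)$ and $\operatorname{bias}(0)=\lambda$, and scale the output by $1/\theta$. With $E_u=\theta^{-\sigma(v,u)}(w(r(v,u))+\theta)$, the output is
$$\frac{\sum_{u\in V}E_uz_u}{1+\theta\sum_{u\in V}E_u}.$$
Each $E_u$ is at most $R+1$ and is within $\theta(R+1)$ of $\mathbf 1[\sigma(v,u)=0]\,w(r(v,u))$. The error is therefore $O(\theta n^2R^3)$.

For (Mean), set $\operatorname{bias}(0)=-\lambda$ and all other biases to zero. Every token other than a maximizer has at most $\theta$ times the weight of a maximizer. The error is at most $2\theta nR$.

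In both cases some $\lambda=O(\log(nR/\eta))$ suffices. Changing the biases by at most $\xi$ changes each softmax weight by a factor between $e^{-2\xi}$ and $e^{2\xi}$. So the biases and the scale can be rounded with error $(\eta/nR)^{O(1)}$. ∎

**Feed-Forward Operations.** A feed-forward block can cancel its residual input using $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$, and write a new embedding with further units. To each further unit we add the pre-activation term $-\Lambda(1-\iota)$. For large $\Lambda$, this resets $\star$ to zero and has no effect on nodes. Each head's output at $\star$ is $O(R/\theta)$, so $\Lambda$ does not change the order of the precision.

Besides copying and affine maps, we use three exact operations.

- *Comparison.* If $z\le0$ or $z\ge1/n$, and $|\tilde z-z|\le1/(3n)$, then
$$\mathbf 1[z>0]=\operatorname{ReLU}(3n\tilde z-1)-\operatorname{ReLU}(3n\tilde z-2).$$
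This also gives Boolean operations.
- *Gating.* For a bit $y$ and $0\le z\le R$, we have $yz=\operatorname{ReLU}(z-R(1-y))$. This gives conditional assignments.
- *Lookup.* If $\tilde z$ is within $1/3$ of an integer $z\in[0,R)$, then for each integer $i$,
$$\mathbf 1[z\ge i]=\operatorname{ReLU}(3(\tilde z-i)+2)-\operatorname{ReLU}(3(\tilde z-i)+1).$$
Any function of $z$ is a linear combination of these indicators, so it needs $O(R)$ units. A function of $O(1)$ exact integers is handled by packing them in base $R$.

### A.3 Proof for Theorem 1

Let $T=4n+\lceil2n(\kappa+2)/\ell\rceil$. Let $q$ be the least prime above $\max(n,K+\ell T)$, so that $q=N^{O(1)}$. For $j\in[T]$, define the table
$$U_j(\rho)=\sum_{i=1}^{\ell}(nq)^{i-1}\,w^q_{(j-1)\ell+i}(\rho).$$
When $U_j$ is summed over at most $n$ codes, the base-$nq$ digits of the result are $\ell$ of the sums in Lemma 3. Different values of $j$ use disjoint sets of indices.

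**Step 1: The program.** Each node holds a working name $a$, a frozen name $b$, a bit $\pi$ that marks it as *pending*, and counters $k,s$ common to all nodes. Initially $a=b=g_0(v)$, $\pi=1$ and $k=s=0$. Round $j=1,\dots,T$ runs the following lines.

1. Let $C$ be the set of pending nodes with the largest $b$. It is empty if no node is pending.
2. Compute $h_v=\sum_{u\in C}U_j(r(v,u))$.
3. Call $v$ *high* if $h_v$ exceeds the mean of $h$ over $\{u:a_u=a_v\}$.
4. If there are high nodes, those with the largest $a$ receive the new name $a\leftarrow K_0+j$. Otherwise call the round *quiet* and set $k\leftarrow k+\ell$.
5. If $k\ge\mu(|C|)$, clear $\pi$ on $C$ and set $k\leftarrow0$.
6. If no node is pending and $s<t$, *advance*. This means setting, in order,
$$s\leftarrow s+1,\qquad \pi_v\leftarrow\mathbf 1[s<t]\cdot\mathbf 1\big[2|\{u:a_u=a_v\}|\le|\{u:b_u=b_v\}|\big],\qquad b\leftarrow a.$$

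A final layer erases everything except $b$.

**Step 2: Implementation.** We store $a$, $b$ and the fresh name $K_0+j$ together with their squares. The squares are maintained by gating and by $(z+1)^2=z^2+2z+1$. The score
$$-(a_v-a_u)^2=-a_v^2\iota_u+2a_va_u-\iota_va_u^2$$
is then bilinear in the embeddings, and likewise for $b$. With these scores, Lemma 4 gives the class sizes and class means.

With $\sigma=0$, (Sum) gives $h_v$, $|C|$, and the numbers of pending and high nodes. For the largest name among marked nodes, let $z$ be the name gated by the mark, and use (Mean) with $\sigma(v,u)=\iota_vz_u$.

Each decision compares quantities whose difference is an integer, or an integer divided by a class size. Take the error of each head, including rounding, to be at most $1/(20n)$. Then all comparisons are exact. Only exact values pass from one round to the next, so errors do not accumulate.

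A round thus takes $O(1)$ one-head layers of constant width and hidden size. All stored values are at most $N^{O(\ell)}$, so precision $O(\ell\log N)$ suffices.

**Step 3: Correctness.** Let $G,G'$ agree, possibly with $G=G'$. The integer $h_v$ is determined by its stored approximation. So the two runs have the same multiset of tuples $(a,b,\pi,k,s,h)$ in each round. They therefore select the same names, compute the same means and sizes, and take the same branches.

We prove the following invariant whenever the counter first takes the value $s$.

> (I) We have $a=b$. Nodes of either graph have equal $b$ exactly when they have equal $g_s$. If $s<t$, the pending nodes are those in active $s$-classes.

It holds for $s=0$. Assume that it holds for some $s<t$. Then the graphs have the same multiset of $g_s$ labels, and the nonempty sets $C$ run through the active $s$-classes. Consider the rounds up to the next advance.

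Nodes with equal $g_{s+1}$ start with equal $a$ and have equal $h$ in every round. They are always renamed together.

Conversely, line 4 never merges different names. So nodes that end with equal $a$ have equal $a$ throughout. In a quiet round, $h$ is constant on the nodes with a given working name, and the constant is the same in both graphs. Each active class $C$ receives $\lceil\mu(|C|)/\ell\rceil$ quiet rounds. By Lemma 3, the two nodes have equal profiles on $C$. By Lemma 1, they have equal $g_{s+1}$.

The advance now marks exactly the active $(s+1)$-classes if $s+1<t$, which proves (I).

**Step 4: Number of rounds.** A round that is not quiet increases the number of working names, because some node of each class is not high. There are at most $n-1$ such rounds. By Lemma 2, the number of quiet rounds with $C\ne\emptyset$ is at most
$$\sum_C\lceil\mu(|C|)/\ell\rceil\le2n+2n(\kappa+2)/\ell.$$
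While $s<t$, every round with $C=\emptyset$ advances, so there are at most $t\le n$ of these.

Hence $s$ reaches $t$ within $T$ rounds, and $b$ does not change afterwards. Invariant (I) for $s=t$ is the condition in Definition 4.1. ∎

### A.4 Proof for Theorem 2

We may assume $m\le N^2$, since at $m=N^2$ the claimed depth is already $O(t)$. We use $O(m)$ integer *registers* with values in $[0,R)$, where $R=N^{O(1)}$. Each is stored with its square. Write $x_v^I$ for the tuple of registers of $v$ in a set $I$.

**Step 1: Parallel aggregation.** A *term* is an expression
$$\sum_{u\in V}\mathbf 1[x_u^I=x_v^I]\ F\big(x_v^J,x_u^J,r(v,u)\big),$$
where $I$ is any set of registers, $|J|=O(1)$, and $F$ takes real values in $[0,R]$. We claim that one layer can assign sums of terms to registers, provided there are $O(m)$ terms in total and the results are integers in $[0,R)$.

For each term, use one head for each pair $(\alpha,\alpha')$ of possible values of $(x_v^J,x_u^J)$. Apply (Sum) with $z=\iota$, $w=F(\alpha,\alpha',\cdot)$ and
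$$\sigma(v,u)=-\|x_v^I-x_u^I\|^2-\|x_v^J-\alpha\|^2-\|x_u^J-\alpha'\|^2.$$
This form is bilinear, since $\iota$ and the squares are stored. The ideal outputs of these heads add up to the term.

There are $N^{O(1)}$ heads, so precision $O(\log N)$ keeps the total error below $1/3$. Lookup then recovers each result and its square exactly, with $N^{O(1)}$ hidden units. This proves the claim.

**Step 2: Packing the profiles.** For each size $c\in[n]$, fix a prime $q_c$ with
$$\max(c,2K)<q_c\le2\max(c,2K).$$
Put $\beta(c)=\lceil\log(cq_c)\rceil$ and $\omega=\lceil\log(4N^2)\rceil$. Then $\beta(c)\le\omega$ and $\beta(c)=O(\log(Kc))$.

By Lemma 3, the profile of $v$ on a class $C$ of size $c$ determines, and is determined by, the *fields*
$$\sum_{u\in C}w_i^{q_c}(r(v,u)),\qquad i=1,\dots,\mu(c).$$
Each field fits in $\beta(c)$ bits. We lay out the fields of all active $s$-classes consecutively, ordered by the frozen name of the class and then by $i$. Let $Z_s$ be the total length in bits. Lemma 2 gives
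$$\sum_sZ_s=O(n\kappa\log K).\tag{1}$$

Assign a field starting at bit position $y$ to *word* $\lfloor y/\omega\rfloor$, with multiplier $2^{y\bmod\omega}$. Let $h_v^j$ be the sum of the multiplied fields assigned to word $j$, or zero if there are none. These fields occupy disjoint bit ranges. Hence $h_v^j<2^{2\omega}=N^{O(1)}$, and $h_v^j$ determines them all.

The network stores only $m$ words at a time. The contribution of a node $u$ to $h_v^j$ depends only on $j$, $r(v,u)$, whether the class of $u$ is active, the size of that class, and the position where its fields start.

**Step 3: The program.** Use $a,b,\pi,s$ as in Appendix A.3, together with a pointer $j$ that starts at $0$. A round runs the following lines.

1. Compute $c_v=|\{u:b_u=b_v\}|$, and then
$$o_v=\sum_{u:\,b_u<b_v}\pi_u\frac{\mu(c_u)\beta(c_u)}{c_u},\qquad Z=\sum_u\pi_u\frac{\mu(c_u)\beta(c_u)}{c_u}.$$
2. Compute the words $h_v^j,\dots,h_v^{j+m-1}$.
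3. Replace $a_v$ by the number of nodes whose tuple $(a,h^j,\dots,h^{j+m-1})$ is lexicographically smaller than that of $v$. Set $j\leftarrow j+m$.
4. If $j\omega\ge Z$, set $j\leftarrow0$ and, if $s<t$, advance.

A final layer erases everything except $b$.

Each quantity in line 1 is a term. It is an integer because $\pi$ is constant on classes. Under (I) with $s<t$, we have $Z=Z_s$, and $o_v$ is the starting position for the class of a pending node $v$. By Step 2, each word in line 2 is a term with $J=\{j,\pi,c,o\}$.

The rank in line 3 is a sum of $m+1$ terms, one for each position at which two tuples can first differ. In such a term, $I$ contains the earlier positions and $F$ compares the entries at the given position. Line 4 needs one class-size term and $O(1)$ lookups. A round therefore takes $O(1)$ layers of width $O(m)$.

**Step 4: Correctness and depth.** Let $G,G'$ agree, and assume (I) for some $s<t$. The two runs use the same layout and have the same multiset of tuples in line 3. So the rank is the same injective function of the occurring tuples in both graphs.

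Every field has been processed when the program advances. At that point, two nodes have equal $a$ exactly when they have equal $g_s$ and equal profiles on all active classes. Lemma 1 gives (I) for $s+1$.

By (1), the number of rounds needed to reach $s=t$ is at most
$$\sum_{s<t}\Big(1+\frac{Z_s}{m\omega}\Big)=O\Big(t+\frac{n\kappa\log K}{m\log N}\Big)$$
on every input. We stack this many rounds. Any surplus rounds leave $b$ unchanged. ∎

### A.5 Proof for Theorem 3

**Step 1: Finite label sets.** We show that a one-head network of width and hidden size $O(d)$ computes any $\mathbb R^d$-valued function of $g_t(v)$ exactly. Lookups are performed one indicator per layer, which keeps the hidden size bounded.

Run the program of Appendix A.3 for $n$ iterations, retaining $g_0$. The names $b$ now describe the stable partition. The *quotient* of the input lists, for each name in use, its initial label and all counts
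$$|\{u:b_u=b',\ r(v,u)=\rho\}|$$
seen from a node $v$ with that name. Stability makes these counts well defined. By induction on $t$, the quotient and $b_v$ determine $g_t(v)$.

Only finitely many quotients occur, and we test them in turn. Each node checks that its name is listed and that its label and counts match, one entry at a time, using (Sum) and comparisons. A further head checks that all nodes pass. The counts of any node reveal which names are in use, so only the true quotient passes. A lookup on $b_v$, gated by the result of the test, then adds the required output.

**Step 2: Real features.** Let $R>0$ bound every coordinate of $f$ in absolute value. By uniform continuity, choose $\delta>0$ such that changing each feature coordinate by at most $\delta$ changes each coordinate of $f$ by at most $\epsilon/2$. Take an integer $M\ge4ndR/\epsilon$, and consider the grids
$$\delta(\mathbb Z+i/M),\qquad i=0,\dots,M-1.$$
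For each grid, a finite sum of ReLUs returns the index of the cell containing $z\in[0,1]$, unless $z$ is within $\delta/(3M)$ of a grid point. These exceptional sets are disjoint for different grids. An input has $nd$ feature coordinates, so it is exceptional for at most $nd$ grids.

Process the grids in turn. Compute the cell indices, and combine them with the code of $f_A$ to obtain a finite label and its initial embedding by lookup. Apply Step 1 to $f(G,\hat X)$, where $\hat X$ replaces each coordinate by a fixed point of its cell in $[0,1]$. Clip the result to $[-R,R]^d$, add $1/M$ times it to an accumulator, and clear the working coordinates.

On an exceptional grid, the working values may be wrong. They are still bounded at each layer by compactness, so the constants $\Lambda$ can be chosen layer by layer to reset $\star$ on all inputs. The features and the accumulator are only copied during the subroutine. Hence an exceptional grid affects only its own clipped summand.

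The final error is at most $\epsilon/2+2R\,nd/M\le\epsilon$. ∎

## B More Discussions

**Weight Sharing.** Take $\ell=K$ in Theorem 1. One quiet round then supplies all the indices needed in Lemma 3, so every round can use the table $U_1$. For bounded $K$, the body of the network is one block with $O(1)$ parameters of $O(\log N)$ bits, repeated $O(n)$ times.

**Reading Only the Last Layer.** In Theorem 2, take $m=\lceil n\kappa\log K/(t\log N)\rceil$ and copy each layer's embedding to fresh coordinates. The resulting network has depth $O(t)$ and width $O(t+n\kappa\log K/\log N)$. Its final multiset alone separates every pair that $t$ iterations separate.

Conversely, the count in Theorem 4(2), applied to a single layer, shows that such a readout needs $\Omega(n)$ bits per node. In the setting of Theorem 5 with $t\le n/\log n$, the optimal width for this readout is therefore $\Theta(n/\log n)$.

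## C Limitations

The weights depend on $n$, and the model has a virtual node and no layer normalization. Theorem 2 uses polynomially many heads and hidden units, and we do not know whether its depth can be attained with $O(m)$ of each. For unclipped *SPD* and *SPIS*, a factor of up to $O(\log^2n)$ separates our bounds in the general trade-off. Theorem 3 gives no polynomial bound on depth. All results concern what the networks can represent, and we make no claim that training finds these weights.
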